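# TIGHT BOUNDS ON THE NUMBER OF NEWTON SYSTEMS IN DETERMINISTIC BOX-CONSTRAINED QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without constraints, one Newton system minimizes a strictly convex quadratic. We determine how many are needed over a box in $\mathbb{R}^n$. We consider all deterministic methods that access the Hessian $H$ only through matrix-vector products and exact Newton solves. Each solve has one right-hand side, and may use any subspace and any positive semidefinite shift of $H$. If $\|H\|\le 1$ and the solution lies within unit distance of the starting point, the worst-case number of products and solves needed for accuracy $\varepsilon$ is, up to absolute constants,
$$\min\Big\{n,\ \sqrt n\,\log\Big(1+\frac{1}{\sqrt{n\varepsilon}}\Big)\Big\}.$$
In this model, therefore, Newton systems do not improve on accelerated projected gradient when $\varepsilon\ge 1/n$. At higher accuracy both the $\sqrt n$ and the logarithm of interior-point methods are necessary, until it becomes cheaper to read all of $H$. We prove corresponding tight bounds for nonnegative least squares in terms of the condition number, and for the linear program of high-accuracy Chebyshev approximation.

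**Key words.** Box-constrained optimization, projected Newton methods, interior-point methods, oracle complexity, nonnegative least squares, linear programming

## 1. Introduction

We study the *box-constrained* quadratic problem
$$\min_{x\in\mathbb{R}^n}\quad f(x)=\tfrac12x^THx+c^Tx,\qquad\text{s.t.}\quad x\in\Omega=[l,u],\tag{1.1}$$
where $H$ is symmetric positive definite and $l<u$ componentwise. Bounds may be infinite. The origin belongs to $\Omega$ and serves as the starting point. We write $x^*$ for the solution, $f^*$ for the optimal value, and $\|\cdot\|$ for the Euclidean norm.

Kim, Sra and Dhillon [11] designed their projected quasi-Newton method to lie between projected gradient and projected Newton [5]. Like LBFGS-B [6], it rests on the expectation that second-order information pays off when accurate solutions are wanted. Without bounds this is certainly so, since one linear solve finishes the problem. We ask how much of this advantage survives the bounds, if working sets and scalings may be chosen in the best possible way.

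Suppose that $H\preceq I$ and $\|x^*\|\le1$. Three classical strategies reach accuracy $\varepsilon$. Accelerated projected gradient uses $O(\varepsilon^{-1/2})$ products with $H$ [4]. Interior-point methods use $O(\sqrt n\log(n/\varepsilon))$ Newton systems [14, 19]. Finally, $n$ products reveal $H$ completely. Define
$$\Lambda(n,r)=\min\big\{n,\ \sqrt n\,\log(1+r/\sqrt n)\big\},\qquad r\ge1.\tag{1.2}$$
Our main result, Theorem 3.5, concerns deterministic methods that see $H$ only through products and Newton solves. It says that the number of these operations needed is $\Lambda(n,\varepsilon^{-1/2})$, up to absolute constants. Thus the three strategies, with a suitable start for the second, cannot be improved in the worst case. The lower bound allows unlimited memory and computation, and its instances have only two distinct eigenvalues.

Earlier lower bounds for interior-point methods concern particular families of algorithms. Todd and Ye [21] proved a bound of order $n^{1/3}$ for long-step primal-dual methods. Deza, Nematollahi and Terlaky [7], and Mut and Terlaky [15], came close to $\sqrt n$ for methods that stay near the central path. Allamigeon, Gaubert and Vandame [1] excluded strongly polynomial bounds for barrier path-following. These results leave open whether the same linear systems could be put to better use. On special problems they can: about $n^{1/3}$ solves suffice for nonnegative quadratic programs with M-matrices [22], and for Chebyshev approximation at constant accuracy [10]. For projected Newton methods, complexity analyses such as [24, 25] give upper bounds for reaching approximate stationarity.

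Lower bounds for arbitrary algorithms go back to the resisting oracles of Nemirovski and Yudin [17], and our proof is of this kind. From Nemirovski [16] we take the idea of fixing a matrix only on the subspace explored so far. His unconstrained instances, however, are solved by one Newton system. The lower bounds for second-order and proximal oracles in [3, 23] use nonquadratic functions, and those of [8] concern packing and covering programs. We know of no earlier proof that $\sqrt n\log(1/\varepsilon)$ solves are necessary for all deterministic ways of using them.

The new ingredient is an adversary that keeps both sides of a Farkas alternative possible. Each answer imposes a new linear equation on each of the two certificates. We arrange that this equation has one large positive and one large negative coefficient on unused coordinates, so that it can be satisfied by increasing one of them. Repairing the earlier equations then costs a factor of only $1+O(1/\sqrt n)$.

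Section 2 defines the model and constructs the adversary. Section 3 proves the main theorem, and §4 treats nonnegative least squares and linear programming. We discuss the limits of the results in §5.

## 2. Model and Construction

### 2.1. Overview of the model

We first specify what a method may do.

**DEFINITION 2.1 (Calls).** *A method is given $c$ and $\Omega$, but not $H$. It may make two kinds of* calls.

1. *A* product *sends a vector $v$ and returns $Hv$.*
2. *A* Newton call *sends a subspace $V\subseteq\mathbb{R}^n$, a symmetric matrix $B\succeq0$ and a vector $g$. It returns*
$$\operatorname*{argmin}_{d\in V}\ \tfrac12d^T(H+B)d+g^Td.\tag{2.1}$$

*The method is* deterministic *if each call, and the final output $\hat x\in\Omega$, is a function of the given data and the earlier answers. Arithmetic is exact, and only calls are counted.*

A value or gradient of $f$ costs one product, and all BFGS or L-BFGS algebra is free. The reduced Newton step of a projected Newton or active-set method takes $V$ to be the space of free variables and $B=0$. Multiplying by a principal submatrix of $H^{-1}$, the exact analogue of the scaling in [11], also costs one call. An interior-point step uses a diagonal $B$, and a proximal step uses a multiple of the identity.

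#### 2.1.1. Reduction to a hidden subspace

Let $\Pi_L$ denote the orthogonal projection onto a subspace $L\subseteq\mathbb{R}^n$. Our hard Hessians are
$$H_L=\delta I+(1-\delta)\Pi_{L^\perp},\qquad0<\delta<1.\tag{2.2}$$
A *query* to $L$ is a pair $(M,v)$ with $M$ symmetric positive definite. Its *answer* is the minimizer $p$ of $\frac12p^TMp-v^Tp$ over $L$. Equivalently,
$$p\in L,\qquad v-Mp\in L^\perp.\tag{2.3}$$
In particular, the answer to $(I,v)$ is $\Pi_Lv$.

**LEMMA 2.2 (Simulation).** *For fixed $\delta$, every call to $H_L$ can be answered using one query to $L$ and no other knowledge of $L$.*

*Proof.* For a product, use $H_Lv=v-(1-\delta)\Pi_Lv$. For a Newton call, note that
$$d^TH_Ld=\delta\|d\|^2+(1-\delta)\min_{p\in L}\|d-p\|^2.$$
Hence (2.1) amounts to minimizing
$$\tfrac12d^T(\delta I+B)d+g^Td+\tfrac{1-\delta}2\|d-p\|^2$$
over $d\in V$ and $p\in L$. This quadratic is strictly convex on $V\times\mathbb{R}^n$. Eliminating $d$ leaves a strictly convex quadratic in $p$ whose coefficients do not depend on $L$. One query minimizes it over $L$, and the minimizer determines $d$. □

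### 2.2. Details of the adversary

The adversary answers queries without choosing $L$. It commits only to subspaces $P$ and $Q$ such that, in the end, $P\subseteq L$ and $Q\subseteq L^\perp$.

#### 2.2.1. The state

After $t$ queries the adversary holds the subspaces $P,Q$, a set $F\subseteq\{1,\dots,n\}$ of *unused* indices, linear maps $X,S:\mathbb{R}^F\to\mathbb{R}^n$, and an entrywise nonnegative matrix $N\in\mathbb{R}^{F^c\times F}$. It maintains three invariants.

**(A)** $P\perp Q$, $\ \dim P=\dim Q=2t$, $\ |F|=n-4t$, and $1\in F$.

**(B)** $\operatorname{range}X\perp Q$, $\ \operatorname{range}S\perp P$, and $S^TX=I$.

**(C)** For every $y\ge0$ in $\mathbb{R}^F$ there are $x\in Xy+P$ and $s\in Sy+Q$ with
$$x_F=s_F=y,\qquad0\le x_{F^c}\le Ny,\qquad0\le s_{F^c}\le Ny.$$

Initially $F=\{1,\dots,n\}$, $P=Q=\{0\}$, $X=S=I$, and $N$ has no rows.

By (B), each of the inclusions $Xy\in P$ and $Sy\in Q$ forces $y=0$. Counting dimensions then gives
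$$P^\perp=Q\oplus\operatorname{range}S.\tag{2.4}$$
This lets us replace a query in $\mathbb{R}^n$ by one in $\mathbb{R}^F$.

**LEMMA 2.3 (Reduced query).** *Assume* (A) *and* (B)*. For every query $(M,v)$ there are a symmetric positive definite $\bar M$ on $\mathbb{R}^F$ and a vector $\bar v\in\mathbb{R}^F$ with the following property. Whenever $\bar M\bar p+\bar q=\bar v$, there is $p\in X\bar p+P$ such that $v-Mp\in S\bar q+Q$.*

*Proof.* Define $\bar M$ and $\bar v$ by
$$\min_{p\in Xy+P}\big(\tfrac12p^TMp-v^Tp\big)=\tfrac12y^T\bar My-\bar v^Ty+\text{const}.\tag{2.5}$$
Since $Xy\notin P$ for $y\neq0$, the matrix $\bar M$ is positive definite. Let $p$ attain the minimum for $y=\bar p$, and put $q=v-Mp$. Optimality gives $q\perp P$. The minimizer in (2.5) is affine in $y$, so differentiating (2.5) gives $X^Tq=\bar v-\bar M\bar p=\bar q$. By (2.4), $q\in Sz+Q$ for some $z$, and (B) shows that $z=X^Tq=\bar q$. □

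#### 2.2.2. Choosing the answer

The next lemma is the main step. It holds however ill-conditioned the query may be.

**LEMMA 2.4 (Four large entries).** *Let $\bar M$ be symmetric positive definite on $\mathbb{R}^F$, let $\bar v\in\mathbb{R}^F$, and let $W\subseteq F$ have $1400$ elements. Then there are distinct $i,i',j,j'\in W$, vectors $\xi,\eta\in\mathbb{R}^F$ and scalars $\alpha,\beta$ such that*
$$\alpha\bar M\xi+\beta\eta=\bar v,\qquad\xi^T\eta=0,\qquad\|\xi\|^2+\|\eta\|^2=4,\tag{2.6}$$
$$\xi_i\ge\tfrac14,\qquad\xi_{i'}\le-\tfrac14,\qquad\eta_j\ge\tfrac14,\qquad\eta_{j'}\le-\tfrac14.\tag{2.7}$$

*Proof.* We may assume $\bar v\ne0$. Otherwise, take the indices and vectors obtained for any nonzero right-hand side, and set $\alpha=\beta=0$.

For $\lambda>0$ let $T=\lambda(\bar M+\lambda I)^{-1}$, so that $0\prec T\prec I$. Each diagonal entry of $T$ increases continuously from $0$ to $1$ as $\lambda$ runs over $(0,\infty)$. Fix $\lambda$ at a median of the values where the entries indexed by $W$ cross $\frac12$. Then $W$ splits into two sets $W_+$ and $W_-$ of size $700$, with $T_{hh}\ge\frac12$ on $W_+$ and $T_{hh}\le\frac12$ on $W_-$.

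Discard the indices $h$ with $|(T\bar v)_h|>\|T\bar v\|/16$. There are at most $255$ of them. Say that distinct indices $h,h'$ *conflict* if $|T_{hh'}|>1/24$. Since
$$\sum_{h'\ne h}T_{hh'}^2=(T^2)_{hh}-T_{hh}^2\le T_{hh}-T_{hh}^2\le\tfrac14,$$
each index conflicts with at most $143$ others. As $255+3\cdot144<700$, we can successively choose distinct $i,i'\in W_+$ and $j,j'\in W_-$ so that none is discarded and no two conflict.

Put $\zeta=e_i-e_{i'}-e_j+e_{j'}$, and for a scalar $\theta$ let
$$\xi=T(\zeta+\theta\bar v),\qquad\eta=\xi-\zeta.$$
The inner product $\xi^T\eta$ is a quadratic in $\theta$ with leading coefficient $\|T\bar v\|^2>0$. At $\theta=0$ it equals $-\zeta^TT(I-T)\zeta<0$. Let $\theta$ be its positive root. Then $\|\xi\|^2+\|\eta\|^2=\|\zeta\|^2=4$. The definition of $T$ gives $\bar M\xi+\lambda\eta=\lambda\theta\bar v$, so (2.6) holds with $\alpha=1/(\lambda\theta)$ and $\beta=1/\theta$.

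Orthogonality also gives $\|\xi-\zeta/2\|=1$. Therefore
$$\|\theta T\bar v\|\le\|\xi-\zeta/2\|+\|(T-I/2)\zeta\|\le2.$$
For each of the four chosen indices $h$, it follows that
$$|\xi_h-T_{hh}\zeta_h|\le\tfrac3{24}+\tfrac2{16}=\tfrac14.$$
Together with the bounds on $T_{hh}$ and the identity $\eta_h=\xi_h-\zeta_h$, this proves (2.7). □

#### 2.2.3. Updating the state

Given the output of Lemma 2.4, let $J=\{i,i',j,j'\}$ and $F_+=F\setminus J$. We regard $\mathbb{R}^{F_+}$ as a subspace of $\mathbb{R}^F$ by padding with zeros. Define
$$\xi^\circ=|\eta_{j'}|e_j+\eta_je_{j'},\qquad\eta^\circ=|\xi_{i'}|e_i+\xi_ie_{i'},$$
$$\bar P=\operatorname{span}\{\xi,\xi^\circ\},\qquad\bar Q=\operatorname{span}\{\eta,\eta^\circ\},$$
and, for $y\in\mathbb{R}^{F_+}$,
$$\bar Xy=y-\frac{\eta^Ty}{\eta_j}e_j,\qquad\bar Sy=y-\frac{\xi^Ty}{\xi_i}e_i.$$
The new subspaces and maps are
$$P_+=P+X\bar P,\qquad Q_+=Q+S\bar Q,\qquad X_+=X\bar X,\qquad S_+=S\bar S.\tag{2.8}$$
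Let $w_h=4\max\{|\xi_h|,|\eta_h|\}$ for $h\in F_+$, so that $\|w\|\le8$. Let $N'$ consist of the columns of $N$ indexed by $F_+$. We set
$$N_+=\begin{bmatrix}N'+\big(\sum_{h\in J}Ne_h\big)w^T\\[2pt]\mathbf 1w^T\end{bmatrix},\tag{2.9}$$
where the lower block has four rows, indexed by $J$. Algorithm 1 collects these steps.

> **Algorithm 1: One round of the adversary**
>
> **Input:** the state $(F,P,Q,X,S,N)$ and a query $(M,v)$.
>
> 1. Form the reduced query $(\bar M,\bar v)$ of Lemma 2.3.
> 2. Let $W$ consist of $1400$ indices $h\in F\setminus\{1\}$ with the smallest values of $\|Ne_h\|$.
> 3. Obtain $i,i',j,j',\xi,\eta,\alpha,\beta$ from Lemma 2.4.
> 4. Obtain $p$ from Lemma 2.3, with $\bar p=\alpha\xi$ and $\bar q=\beta\eta$.
> 5. Replace $F$ by $F_+$, and apply (2.8) and (2.9).
>
> **Output:** the answer $p$.

## 3. Complexity

We first check that the adversary can keep playing. We then turn its final state into a hard instance, and finally construct a method that matches the resulting bound.

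**LEMMA 3.1 (Invariants).** *If $|F|>1400$, a round of Algorithm 1 preserves* (A)–(C)*. Its answer satisfies $p\in P_+$ and $v-Mp\in Q_+$.*

*Proof.* The assertion about $p$ follows from Lemma 2.3 and (2.8).

We have $\xi\perp\eta$ by (2.6). The signs in (2.7) give $\xi^\circ\perp\eta$ and $\eta^\circ\perp\xi$, while $\xi^\circ$ and $\eta^\circ$ have disjoint supports. Thus $\bar P\perp\bar Q$. Both spaces have dimension two, because $\xi_i\ne0=\xi_i^\circ$ and $\eta_j\ne0=\eta_j^\circ$. Direct substitution shows that
$$\operatorname{range}\bar X\perp\bar Q,\qquad\operatorname{range}\bar S\perp\bar P,\qquad\bar S^T\bar X=I.$$
By the old invariants,
$$(Xy+p_0)^T(Sz+q_0)=y^Tz\qquad\text{for all }p_0\in P,\ q_0\in Q.$$
This identity transfers the preceding relations to $P_+,Q_+,X_+,S_+$. Both dimensions increase by two, since $X$ is injective modulo $P$ and $S$ is injective modulo $Q$. Also $1\notin J$. This proves (A) and (B).

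For (C), take $y\ge0$ in $\mathbb{R}^{F_+}$ and put
$$\bar y=y+\frac{\max\{-\eta^Ty,0\}}{\eta_j}e_j+\frac{\max\{\eta^Ty,0\}}{|\eta_{j'}|}e_{j'}.$$
Then $\bar y\ge0$ and $\eta^T\bar y=0$. By (2.7), the entries of $\bar y$ in $J$ are at most $w^Ty$. The difference $\bar y-\bar Xy$ is supported on $\{j,j'\}$ and is orthogonal to $\eta$, so it is a multiple of $\xi^\circ$.

Apply the old invariant (C) to $\bar y$. It gives
$$x\in X\bar y+P\subseteq X_+y+P_+$$
with $x_F=\bar y$ and
$$0\le x_{F^c}\le N\bar y\le N'y+(w^Ty)\sum_{h\in J}Ne_h.$$
By (2.9), this is the required vector $x$. The vector $s$ is obtained in the same way, with $(\xi,i,i',\eta^\circ)$ in place of $(\eta,j,j',\xi^\circ)$. □

The sizes of the certificates are governed by
$$K(n,k)=1+2\sqrt n\,\big(e^{128k/\sqrt n}-1\big).\tag{3.1}$$

**LEMMA 3.2 (Two certificates).** *Let $n\ge5600$ and $k\le n/8$. Algorithm 1 can answer any $k$ successive queries, and its final state has the following properties.*

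1. *All $k$ answers are correct for every subspace $L$ with $P\subseteq L\subseteq Q^\perp$.*
2. *There are nonnegative vectors $x\in Q^\perp$ and $s\in P^\perp$ with $x_1=s_1=1$ and $\|x\|^2,\|s\|^2\le K(n,k)$.*

*Proof.* Throughout, $|F|\ge n/2>1400$. The subspaces $P$ and $Q$ only grow, so the first property follows from Lemma 3.1 and (2.3).

Write $\|N\|_{\mathrm F}$ for the Frobenius norm. For each $h\in W$, at least $|F|-1400\ge n/4$ columns of $N$ are at least as long as $Ne_h$. Hence $\|Ne_h\|\le2\|N\|_{\mathrm F}/\sqrt n$. From (2.9) and $\|w\|\le8$ we obtain
$$\|N_+\|_{\mathrm F}^2\le\Big(1+\frac{64}{\sqrt n}\Big)^2\|N\|_{\mathrm F}^2+256.$$
After $k$ rounds, therefore,
$$\|N\|_{\mathrm F}^2\le256\,\frac{(1+64/\sqrt n)^{2k}-1}{(1+64/\sqrt n)^2-1}\le K(n,k)-1.$$
Apply (C) with $y=e_1$. The resulting vectors have squared norm at most $1+\|Ne_1\|^2\le K(n,k)$. They lie in $Q^\perp$ and $P^\perp$ by (A) and (B). □

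Since $x^Ts\ge1$, no subspace has both $x\in L$ and $s\in L^\perp$. Yet each possibility is consistent with all the answers. The next lemma converts this ambiguity into an error in the objective.

**LEMMA 3.3 (Hard instance).** *Let $n\ge5600$, $k+2\le n/8$ and $K=K(n,k+2)$. Let $0<\delta\le1/(4K^2)$ and $\gamma=\frac12K^{-3/2}$, and put*
$$f_L(y)=\tfrac12y^TH_Ly-\gamma y_1.$$
*Let $\Omega$ be either $[0,\infty)^n$ or $[0,K^{-1/2}]\times[0,1]^{n-1}$. For every deterministic method making at most $k$ calls, there is a subspace $L$ for which the output satisfies*
$$f_L(\hat x)-f_L^*\ \ge\ \tfrac23\big(f_L(0)-f_L^*\big)\ \ge\ \frac1{4K^2}.\tag{3.2}$$
*For the second box, this instance also has $\|x^*\|\le1$. These conclusions remain true if the method is told $\Pi_Le_1$ in advance and may replace any call by a query to $L$.*

*Proof.* Run the method against Algorithm 1. Begin with the query $(I,e_1)$, simulate the calls by Lemma 2.2, and end with the query $(I,\hat x)$. Add dummy queries if necessary, so that there are $k+2$ in total. Let $P,Q,x,s$ be given by Lemma 3.2, and take $L=Q^\perp$.

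Because the method is deterministic, it produces this same run on both subspaces $L$ and $P$. The last query shows that $\Pi_L\hat x=\Pi_P\hat x$, and hence $f_L(\hat x)=f_P(\hat x)$.

Put $a=\|\Pi_{P^\perp}\hat x\|$. Since $s,\hat x\ge0$, $s_1=1$ and $s\in P^\perp$, we have $\hat x_1\le s^T\hat x\le\sqrt K\,a$. Also $\hat x^TH_P\hat x\ge a^2$. Thus
$$f_L(\hat x)=f_P(\hat x)\ge\tfrac12a^2-\gamma\sqrt K\,a\ge-\tfrac12\gamma^2K=-\frac1{8K^2}.$$
On the other hand, $x/\sqrt K$ belongs to $L\cap\Omega$ and has norm at most one. Hence
$$f_L^*\le\frac\delta2-\frac{\gamma}{\sqrt K}\le-\frac3{8K^2}.\tag{3.3}$$
It follows that $f_L(\hat x)\ge f_L^*/3$. Since $f_L(0)=0$, this gives (3.2).

For the second box, $f_L^*\ge\frac\delta2\|x^*\|^2-\gamma/\sqrt K$. Comparison with the first inequality in (3.3) gives $\|x^*\|\le1$. □

We now turn to the upper bound. The usual interior-point estimate contains $\log(n/\varepsilon)$, which is too large when $\varepsilon$ is near $1/n$. We remove the excess by using a first-order method to enter the central path late. Two standard facts are needed.

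The first concerns a function $\Phi=f+h$, where $H\preceq I$ and $h$ is a known proper closed convex function. If $z$ minimizes $\Phi$, then $k$ steps of FISTA from $y_0$ cost $k$ products and return a point $y$ with
$$\Phi(y)-\Phi(z)\le\frac{2\|y_0-z\|^2}{(k+1)^2}\tag{3.4}$$
[4, Theorem 10.34]. In particular, if $\Phi$ is $\sigma$-strongly convex, then $\lceil16/\sqrt\sigma\rceil$ steps divide the distance to $z$ by at least $8$.

The second concerns a standard self-concordant function $G$ with positive definite Hessian and minimizer $z$. Let $\|\cdot\|_x$ be the norm defined by $\nabla^2G(x)$, let $\|\cdot\|_x^*$ be its dual, and let $\nu(x)=\|\nabla G(x)\|_x^*$. If $\nu(x)<1$, the Newton iterate $x^+$ lies in the domain of $G$, and
$$\|x-z\|_x\le\frac{\nu(x)}{1-\nu(x)},\qquad\nu(x^+)\le\Big(\frac{\nu(x)}{1-\nu(x)}\Big)^2\tag{3.5}$$
[18, Theorems 4.1.13 and 4.1.14]. Thus one Newton step takes $\nu\le\frac14$ to $\nu\le\frac19$.

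**LEMMA 3.4 (Path following).** *Suppose that $H\preceq I$, $\|x^*\|\le1$ and $0<\varepsilon\le1/n$. A deterministic method finds $\hat x\in\Omega$ with $f(\hat x)-f^*\le\varepsilon$ using $O\big(\sqrt n\log\frac3{n\varepsilon}\big)$ calls. Its Newton calls have $V=\mathbb{R}^n$ and diagonal $B$.*

*Proof.* Let $\phi$ be the logarithmic barrier of the finite bounds. There are at most $2n$ of them, so for interior $x$, all $y\in\Omega$ and all $d$,
$$\nabla\phi(x)^T(y-x)\le2n,\qquad\big(\nabla\phi(x)^Td\big)^2\le2n\,d^T\nabla^2\phi(x)d.\tag{3.6}$$
Put $\psi=\frac n2\|\cdot\|^2+\phi$ and $G_t=tf+\psi$ for $t>0$. The function $G_t$ is standard self-concordant, and $\nabla^2G_t\succeq nI$. A Newton step for $G_t$ costs one product and one Newton call of the stated form.

At the minimizer $x=x(t)$ of $G_t$, convexity of $f$ and (3.6) give
$$t\big(f(x)-f^*\big)+n\big(\|x\|^2-\|x\|\big)\le\big(t\nabla f(x)+nx\big)^T(x-x^*)\le2n.$$
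Consequently
$$\|x(t)\|\le2,\qquad f(x(t))-f^*\le\frac{9n}{4t}.\tag{3.7}$$
The method has three phases.

*Phase 1: a small gradient at $t=n^2$.* We use recursive regularization, as in [2, 12]. Put $\sigma_j=4^j/n$, $y_0=0$ and $\Phi_0=G_{n^2}/n^2$. Obtain $y_{j+1}$ by $\lceil16/\sqrt{\sigma_j}\rceil$ steps of FISTA on $\Phi_j$ from $y_j$, and set
$$\Phi_{j+1}=\Phi_j+\tfrac12\sigma_{j+1}\|\cdot-\,y_{j+1}\|^2.$$
Each $\Phi_j$ is $\sigma_j$-strongly convex; let $z_j$ be its minimizer. Comparing the values of $\Phi_{j+1}$ at $z_{j+1}$ and $z_j$ gives the first inequality in
$$\|y_{j+1}-z_{j+1}\|\le\|y_{j+1}-z_j\|\le\tfrac18\|y_j-z_j\|.$$
By (3.7), we obtain $\|y_j-z_j\|\le2\cdot8^{-j}$, and hence $\|y_{j+1}-y_j\|\le4\cdot8^{-j}$.

Stop at the least $m\ge0$ with $4^m\ge n$. Let $y$ be the result of one proximal gradient step with unit step-size for $\Phi_m$ from $y_m$. This step is nonexpansive and fixes $z_m$, so $\|y-y_m\|\le4\cdot8^{-m}$. Thus $\|y-y_j\|\le5\cdot8^{-j}$ for all $j\le m$. The point $y$ is interior, and $\nabla\Phi_m(y)=(I-H)(y_m-y)$. Therefore
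$$\|\nabla\Phi_0(y)\|\le4\cdot8^{-m}+\sum_{j=1}^m5\sigma_j8^{-j}\le\frac9n.$$
This phase uses $O(\sqrt n)$ products.

*Phase 2: centering.* Put $g=\nabla G_{n^2}(y)$. Then $\|g\|\le9n$, so $\|g\|_x^*\le9\sqrt n$ at every interior $x$. The point $y$ minimizes $G_{n^2}(x)-\theta g^Tx$ when $\theta=1$. Decrease $\theta$ to zero in $\lceil72\sqrt n\rceil$ equal steps, taking one Newton step after each. A decrease raises $\nu$ by at most $\frac18$, and $\frac19+\frac18<\frac14$. By (3.5), we finish with $\nu\le\frac19$ for $G_{n^2}$.

*Phase 3: increasing $t$.* Suppose that $\nu(x)\le\frac19$ for $G_t$. By (3.5) and (3.7), $\|x-x(t)\|_x\le\frac18$ and $\|x\|\le3$. By (3.6),
$$\|\nabla\psi(x)\|_x^*\le3\sqrt n+\sqrt{2n}\le5\sqrt n.$$
Replace $t$ by $(1+\omega)t$, where $\omega=1/(40\sqrt n)$. The Hessian increases, and the gradient becomes $(1+\omega)\nabla G_t-\omega\nabla\psi$. The new value of $\nu$ is therefore at most $(1+\omega)/9+1/8<1/4$, and one Newton step restores $\nu\le\frac19$.

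Every such iterate satisfies
$$t\big(f(x)-f(x(t))\big)\le\big(\nabla G_t(x)-\nabla\psi(x)\big)^T(x-x(t))\le\tfrac18\big(\tfrac19+5\sqrt n\big)\le\tfrac34n.$$
With (3.7), this gives $f(x)-f^*\le3n/t$. Raising $t$ from $n^2$ to at least $3n/\varepsilon$ takes $O\big(\sqrt n\log\frac3{n\varepsilon}\big)$ steps. □

We can now prove the main theorem. From here on, $C$ denotes an absolute constant.

**THEOREM 3.5 (Complexity).** *Let $n\ge1$ and $0<\varepsilon\le1$. Let $\mathcal N$ be the least number of calls with which a deterministic method can guarantee $f(\hat x)-f^*\le\varepsilon$ for every instance of* (1.1) *with $H\preceq I$ and $\|x^*\|\le1$. Then*
$$\frac{\Lambda(n,\varepsilon^{-1/2})}{2800}-2\ \le\ \mathcal N\ \le\ C\,\Lambda(n,\varepsilon^{-1/2}).$$

*Proof.* We first show that, for any $r\ge1$,
$$0\le k<\frac{\Lambda(n,r)}{2800}-2\quad\Longrightarrow\quad n\ge5600,\quad k+2\le\frac n8,\quad K(n,k+2)<\frac r2.\tag{3.8}$$
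Since $\Lambda(n,r)\le\min\{n,r\}$, the hypothesis gives $n,r>5600$ and $k+2\le n/8$. By concavity of the logarithm, it also gives
$$\frac{128(k+2)}{\sqrt n}<\frac18\log\Big(1+\frac r{\sqrt n}\Big)\le\log\Big(1+\frac r{8\sqrt n}\Big).$$
Hence $K(n,k+2)<1+r/4<r/2$, proving (3.8).

Take $r=\varepsilon^{-1/2}$. For $k$ as in (3.8), apply Lemma 3.3 with the bounded box. It yields an admissible instance on which the error is at least $1/(4K^2)>\varepsilon$. This proves the lower bound.

For the upper bound, $n$ products determine $H$, and hence $x^*$. If $r\le\sqrt n$, then (3.4), with $h$ the indicator function of $\Omega$, shows that $O(r)$ products suffice. In this range $\Lambda(n,r)\ge r\log2$. If $r>\sqrt n$, Lemma 3.4 uses
$$O\big(\sqrt n\log(3r^2/n)\big)=O\big(\sqrt n\log(1+r/\sqrt n)\big)$$
calls. □

## 4. Applications

We apply the construction to two problems whose data are usually given by a rectangular matrix.

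### 4.1. Nonnegative Least Squares

Consider the first test problem of [11],
$$\min_{x\in\mathbb{R}^n}\quad f(x)=\tfrac12\|Ax-b\|^2,\qquad\text{s.t.}\quad x\ge0,\tag{4.1}$$
where $\kappa^{-1}I\preceq A^TA\preceq I$. A method is given $b$ and $\kappa$. A call is a product with $A$ or $A^T$, or a Newton call with $H=A^TA$. We ask only that the initial error be halved.

**THEOREM 4.1 (Condition number).** *Let $n\ge1$ and $\kappa\ge1$. The least number of calls with which a deterministic method can guarantee*
$$f(\hat x)-f^*\le\tfrac12\big(f(0)-f^*\big)$$
*for all such instances of* (4.1) *lies between $\Lambda(n,\sqrt\kappa)/2800-2$ and $C\,\Lambda(n,\sqrt\kappa)$.*

*Proof.* Suppose that $0\le k<\Lambda(n,\sqrt\kappa)/2800-2$. By (3.8), Lemma 3.3 applies with $\delta=1/\kappa$ and $\Omega=[0,\infty)^n$. Take
$$A=H_L^{1/2}=\sqrt\delta\,\Pi_L+\Pi_{L^\perp},\qquad b=\gamma A^{-1}e_1.$$
Then $f$ differs from $f_L$ by a constant. The vector $b$ is determined by $\Pi_Le_1$, and a product with $A=A^T$ needs one query to $L$. Thus (3.2) proves the lower bound.

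For the upper bound, one product gives $c=-A^Tb$, and two give a product with $H$. Thus $O(n)$ calls always suffice. Strong convexity gives $f(0)-f^*\ge\|x^*\|^2/(2\kappa)$, so by (3.4), $O(\sqrt\kappa)$ calls suffice as well. It remains to treat $\kappa>n$, where we need an estimate of $\|x^*\|$.

Let $z$ minimize $f+\|\cdot\|^2/(2n)$ over the orthant. Then $\|z\|\le\|x^*\|$. Adding the optimality conditions for $z$ and $x^*$ gives
$$\kappa^{-1}\|z-x^*\|^2\le n^{-1}\|z\|\,\|z-x^*\|,$$
and hence $\|x^*\|\le2(\kappa/n)\|z\|$. In $O(\sqrt n)$ steps from the origin, FISTA finds $y$ with $\|y-z\|\le\|z\|/8$. The number $R=3(\kappa/n)\|y\|$ therefore satisfies
$$\|x^*\|\le R\le4(\kappa/n)\|x^*\|.$$
If $R=0$, return the origin. Otherwise apply Lemma 3.4 to $f(Rx)/R^2$, with $\varepsilon=n^2/(64\kappa^3)$. The resulting error in $f$ is at most $\varepsilon R^2\le\|x^*\|^2/(4\kappa)$, as required. The number of calls is
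$$O\big(\sqrt n\log(192\kappa^3/n^3)\big)=O\big(\sqrt n\log(1+\sqrt{\kappa/n})\big).\qquad\square$$

For $\kappa\le n$ the complexity is of order $\sqrt\kappa$, which gradients alone achieve. For $\kappa\ge e^{\sqrt n}$ it is of order $n$. In that range, halving the error takes a constant fraction of the calls needed to read the whole matrix.

### 4.2. Linear Programming

Our second example is Chebyshev approximation,
$$\min_{y\in\mathbb{R}^m}\quad\|Ay-b\|_\infty,\tag{4.2}$$
where $A\in\mathbb{R}^{n\times m}$ has rank $m$. This is a linear program with $m+1$ variables and $2n$ inequalities. A method is given $b$ and the dimensions. A call returns $Ay$, $A^Tv$ or $(A^TMA)^{-1}g$, for vectors and a symmetric positive definite $M$ of the method's choice.

**THEOREM 4.2 (Linear programming).** *Let $1\le m\le n/2$ and $0<\varepsilon\le n^{-2}$, and put*
$$\Gamma=\min\{m,\ \sqrt n\log(1/\varepsilon)\}.$$
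*The least number of calls with which a deterministic method can solve every instance of* (4.2) *to within a factor $1+\varepsilon$ lies between $\Gamma/2800-1$ and $C\,\Gamma$.*

*Proof.* Suppose that a method makes at most $k<\Gamma/2800-1$ calls. Then $m>2800$ and $n>5600$. Put $k'=2k+1<\Gamma/1400$, and let
$$K=K(n,k'),\qquad b=\mathbf 1+K^{-1/2}e_1.$$
By (3.1), $K\le2\sqrt n\,\varepsilon^{-1/10}$. Therefore
$$\varepsilon K\sqrt n\le2n\,\varepsilon^{9/10}<1.\tag{4.3}$$

We construct $A$ with orthonormal columns and range $L$. Alongside Algorithm 1, maintain a linear isometry $A_0$ from a subspace $Y\subseteq\mathbb{R}^m$ onto $P$. Each round increases $\dim P$ by two, and we extend $A_0$ accordingly. In doing so we can make $Y$ contain any one prescribed vector. There is room for these extensions because $2k'<m$. Answer the calls as follows.

- For $Ay$, play a dummy round that puts $y$ in $Y$, and return $A_0y$.
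- For $A^Tv$, obtain the answer $p$ to the query $(I,v)$, and return $A_0^{-1}p$.
- For $(A^TMA)^{-1}g$, play a dummy round that puts $g$ in $Y$. Then obtain the answer $p$ to $(M,A_0g)$, and return $A_0^{-1}p$.

These answers are correct for every isometry $A$ that extends the final $A_0$ and has range between $P$ and $Q^\perp$. For the third call, this follows from (2.3), which gives $A^TMp=A^TA_0g=g$.

Play a further round to put the output $\hat y$ in $Y$, and pad to $k'$ rounds. Let $x$ and $s$ be given by Lemma 3.2. Since $2k'+1\le m\le n-2k'$, there is an $m$-dimensional subspace $L$ with
$$P+\operatorname{span}\{x\}\subseteq L\subseteq Q^\perp.$$
Extend $A_0$ to an isometry $A$ from $\mathbb{R}^m$ onto $L$.

The vector $x/\sqrt K\in L$ has entries in $[0,1]$, and its first entry is $K^{-1/2}$. The optimal value of (4.2) is therefore at most $1$. But $A\hat y\in P$ is orthogonal to $s\ge0$, and $\|s\|_1\le\sqrt{nK}$. Hence, by (4.3),
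$$\|A\hat y-b\|_\infty\ge\frac{s^Tb}{\|s\|_1}=1+\frac{K^{-1/2}}{\|s\|_1}\ge1+\frac1{K\sqrt n}>1+\varepsilon.$$
This proves the lower bound.

The upper bound is classical. First, $m$ products reveal $A$. Alternatively, two calls give the least-squares solution, and a third gives its residual $\rho$. If $\rho=0$ we are done. Otherwise replace $b$ by $\rho$, scaled so that $\|\rho\|_\infty=1$. The optimal value is then at least $\|\rho\|/\sqrt n\ge1/\sqrt n$. Minimize $\tau$ over the polytope
$$\{(y,\tau):\ -\tau\mathbf 1\le Ay-\rho\le\tau\mathbf 1,\ \ \tau\le3\}.$$
All slacks are at least $1$ at $(0,2)$, and at most $6$ throughout the polytope. Its coefficient of symmetry about this point is therefore at least $1/5$. From a point with symmetry bounded below, the barrier method for $2n+1$ inequalities reaches an error of $\varepsilon'$ times the range of the objective in $O(\sqrt n\log(n/\varepsilon'))$ Newton steps [20, Theorem 2.4.1]. Take $\varepsilon'=\varepsilon/(3\sqrt n)$. Each Newton matrix is a matrix $A^TDA$, with $D$ positive diagonal, bordered by one row and column. A step thus costs $O(1)$ calls. Since $\varepsilon\le n^{-2}$, the total is $O(\sqrt n\log(1/\varepsilon))$. □

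Lee and Sidford [13] solve linear programs of rank $m$ with about $\sqrt m\log(1/\varepsilon)$ linear systems, up to further logarithmic factors, using randomization. For $n=m^2$ and $\varepsilon=n^{-2}$, Theorem 4.2 requires order $m$ calls. Their bound therefore has no deterministic counterpart in this model.

## 5. Discussion and Future work

We have determined, up to absolute constants, how many products and Newton solves a deterministic method needs for box-constrained quadratic minimization. In the worst case, no rule for fixing variables, scaling gradients or reusing past information improves the order achieved by accelerated projected gradient, path following and reading the Hessian. The good practical behavior of projected quasi-Newton methods must therefore be explained by properties of the instances. Nonnegativity of the data is one such property that is known to help [9].

The lower bounds count calls, and are not bounds on running time for an explicitly stored matrix. Every right-hand side is charged separately, and so is every column of $H$ that a method inspects. The hard instances depend on the method and may be dense. We have made no attempt to optimize the constants.

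Two questions are not settled here. The first is the complexity of (1.1) for randomized methods, to which our adversary does not apply. The second is the joint dependence on $\kappa$ and $\varepsilon$ when $\log(1/\varepsilon)$ is much larger than $\log\kappa$.
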